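\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\gP}{\gamma_{\tt P}}
\newcommand{\gI}{\gamma_{\tt I}}
\newcommand{\yB}{y_{\tt B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vex}{vex}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Attitude Estimation from Vector Measurements: Short Proofs of the Distinguishability Condition and of Observer Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi, Wang and Manchester gave a necessary and sufficient condition for the attitude of a rigid body to be distinguishable through noise-free, time-varying vector measurements, and designed an observer that converges under this condition. This note proves both results by shorter, self-contained arguments. The condition is read off from the rotations that fix all measured directions in the inertial frame. The observer uses one piecewise continuous reference vector, which has two non-collinear one-sided limits within a known time interval. A quaternion identity makes its error dynamics linear, and shows that every initial error other than a half-turn decays exponentially. The identity also applies to the second observer of the same authors, whose reference is continuous and spans $\rea^3$. That observer needs one further hypothesis, which we determine exactly.
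\end{abstract}

\section{Introduction}
\label{sec1}

A gyroscope tells how the orientation of a rigid body changes, but not where it started. Direction sensors supply the missing information. In the terminology of \cite{TRU}, a measurement is \emph{complementary} if a known inertial direction is observed in the body frame, and \emph{compatible} if a known body direction is observed in the inertial frame.

Two non-collinear directions observed at the same instant determine the attitude, and this is the basis of the static methods \cite{WAH,SHU}. Nonlinear observers such as \cite{MAH} combine these observations with the gyroscope readings. A single direction can be enough if it moves, and the classical convergence results for this case ask it to move persistently \cite{TRU,BAT}.

Yi, Wang and Manchester \cite{YWM} showed that persistence is unnecessary. Their main result, \cite[Prop.~1]{YWM}, characterizes distinguishability for any number of measurements of both types. Its proof builds an auxiliary system, rewrites the outputs as a regression, appeals to the solvability of Wahba's problem, and treats three cases. Its constructive counterpart, \cite[Prop.~2]{YWM}, is an almost globally convergent observer for a single vector. That proof uses a trace Lyapunov function, a matrix lemma from \cite{TRU}, Barbalat's lemma and a description of the limit set. The present note contributes the following.

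\begin{itemize}
\item[\bf C1] We prove the distinguishability criterion in one paragraph, for all numbers and types of measurements, without the auxiliary system, the regression or Wahba's problem (Proposition~\ref{prop:cond}).

\item[\bf C2] We prove convergence of the observer, under the hypotheses used in \cite{YWM}, by reducing its error dynamics to $\dot z=-\Gamma(t)z$ with $\Gamma$ eventually uniformly positive definite (Proposition~\ref{prop:obs1}). The exact region of attraction and an exponential rate come with the proof.
\end{itemize}

As a by-product, we show that the statement \cite[Prop.~3]{YWM} on a second observer is not correct as it stands, and we prove a sharp replacement (Proposition~\ref{prop:obs2}). Neither C1 nor C2 depends on this.

The tools have the following origins. Lageman, Trumpf and Mahony \cite[Cor.~6]{LAG} described indistinguishable states on a Lie group through the stabilizer of one constant reference. For C1 we apply their idea to all references at all times. The closest precedent for C2 is due to Berkane and Tayebi \cite[Thm.~1]{BT}, who found that the Rodrigues vector of the error of the complementary filter with constant weights obeys a linear equation. Our identity gives a direct derivation of this linearity, which has no singularity and allows time-varying references and inexact measurements. The linear map on quaternions that it involves is the one behind Davenport's $q$-method \cite{SHU} and Horn's method \cite{HOR}. Passing from a flow on a sphere to a linear flow by rescaling is familiar from the Rayleigh quotient gradient flow \cite{HM}.

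\emph{Notation.} We write $a_\times$ for the matrix of $b\mapsto a\times b$, and set $\vex(a_\times):=a$ and $\skw(A):=\frac12(A-A^\top)$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$. For $v$ in the unit sphere $\mathbb S^2$, let $\Pi_v:=I_3-vv^\top$, so that $a^\top\Pi_va=|a\times v|^2$. If $S\in SO(3)$ has rotation angle $\theta\in[0,\pi]$, then
$$
|S|_I:=\tfrac12\sqrt{\tr(I_3-S)}=\sin(\theta/2).
$$
A half-turn is a rotation with $\theta=\pi$. A quaternion is a sum $q=q_0+x$ with $q_0\in\rea$ and $x\in\rea^3$, and vectors multiply according to $vw=-v^\top w+v\times w$. Every $S\in SO(3)$ is represented by a unit quaternion $q$, in the sense that $Sv=qvq^{-1}$. Then $|S|_I=|x|$, and the equation $\dot S=\sigma_\times S$ is represented by $\dot q=\frac12\sigma q$.

Section~\ref{sec2} fixes the model. Section~\ref{sec3} treats distinguishability and Section~\ref{sec4} treats the observers. Section~\ref{sec5} compares the proofs with earlier ones, and Section~\ref{sec6} concludes.

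\section{Problem Formulation}
\label{sec2}

The attitude $R\in SO(3)$ evolves according to
\begin{equation}
\label{dotR}
\dot R=R\omega_\times,\qquad R(0)=R_0,
\end{equation}
where the angular velocity $\omega$ is known and locally integrable. The outputs are
\begin{equation}
\label{out}
\begin{aligned}
y_{{\tt B},i}&=R^\top g_i, && i\in\ell_1:=\{1,\dots,n_1\},\\
y_{{\tt I},j}&=Rb_j, && j\in\ell_2:=\{1,\dots,n_2\},
\end{aligned}
\end{equation}
with known references $g_i(t),b_j(t)\in\mathbb S^2$ and $n_1+n_2\ge1$. Either index set may be empty.

The solutions of \eqref{dotR} in $SO(3)$ are the curves $SR(t)$, where $R$ is any one solution and $S\in SO(3)$ is constant. Hence the transition matrix
$$
\Phi(s,t):=R(s)^\top R(t)
$$
depends only on $\omega$.\footnote{It satisfies $\partial_t\Phi=\Phi\omega_\times$, and it is the matrix $Q(s)^{-1}Q(t)$ used in the proof of \cite[Prop.~1]{YWM}. The differential equation displayed there has the two factors in the opposite order.}

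\begin{definition}[Distinguishability]
An initial attitude $R_0$ is distinguishable if no other initial attitude produces the same outputs \eqref{out} for all $t\ge0$. The system is distinguishable on an open set $\mathcal X\subset SO(3)$ if no two distinct points of $\mathcal X$ produce the same outputs.
\end{definition}

The second notion is the one defined in \cite{YWM}. Since the criterion involves $R_0$, we prove it for both.

\section{Necessary and Sufficient Condition for Distinguishability}
\label{sec3}

\begin{proposition}[{\cite[Prop.~1]{YWM}}]
\label{prop:cond}
For the system \eqref{dotR}--\eqref{out}, the attitude $R_0$ is distinguishable if and only if, for some $t_1,t_2\ge0$,
\begin{equation}
\label{cond}
\begin{aligned}
&\sum_{i,l\in\ell_1}\big|g_i(t_1)\times g_l(t_2)\big|\\
&+\sum_{i\in\ell_1,\,j\in\ell_2}\big|g_i(t_1)\times R_0\Phi(0,t_2)b_j(t_2)\big|\\
&+\sum_{j,k\in\ell_2}\big|b_j(t_1)\times\Phi(t_1,t_2)b_k(t_2)\big|>0 .
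\end{aligned}
\end{equation}
The system is distinguishable on an open set $\mathcal X$ if and only if each $R_0\in\mathcal X$ meets this condition.
\end{proposition}

\begin{proof}
The solution $SR$ has the outputs $R^\top S^\top g_i$ and $SRb_j$. They agree with those of $R$ exactly when $S$ fixes every vector of
$$
\mathcal V:=\{g_i(t),\ R(t)b_j(t)\;:\;i\in\ell_1,\ j\in\ell_2,\ t\ge0\}.
$$
If $v\times w\ne0$ for some $v,w\in\mathcal V$, such an $S$ fixes the basis $v,w,v\times w$, so $S=I_3$. Otherwise $\mathcal V$ lies on a line, and every rotation about that line, however small, fixes $\mathcal V$. Both assertions follow, because the summands in \eqref{cond} are precisely the numbers $|v\times w|$ with $v,w\in\mathcal V$: use $R(t_2)=R_0\Phi(0,t_2)$ in the second sum, and rotate both factors by $R(t_1)$ in the third.
\end{proof}

Both corollaries of \cite{YWM} follow quickly, and their proofs are in the appendix. We state the first in a sharper form, which identifies the exceptional attitudes.

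\begin{corollary}
\label{cor1}
If the first or third sum in \eqref{cond} is positive for some $t_1,t_2$, then every $R_0$ is distinguishable. Suppose instead that both vanish identically. If $n_1n_2=0$, no $R_0$ is distinguishable. If $n_1n_2>0$, then $R_0$ is distinguishable unless $R_0b_1(0)=\pm g_1(0)$, a condition that defines a set of measure zero.
\end{corollary}

The second concerns the sufficient condition of \cite{TRU}, in the form quoted in \cite{YWM}. Here $\lambda_2$ is the second largest eigenvalue.

\begin{corollary}
\label{cor2}
Let the $g_i$ be measurable and the $b_j$ piecewise smooth. If, for some $T>0$,
$$
\lambda_2\Big(\sum_{i\in\ell_1}\int_0^Tg_ig_i^\top ds\Big)
+\Big|\sum_{j\in\ell_2}\int_0^T(\omega_\times b_j+\dot b_j)\,ds\Big|>0,
$$
then every $R_0$ meets the condition of Proposition~\ref{prop:cond}.
\end{corollary}

\section{Attitude Observers for a Single Vector Measurement}
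\label{sec4}

Now let $\yB=R^\top g$ be the only output. The two observers of \cite{YWM} follow the parameter estimation-based approach of \cite{ORT}. They share the form
\begin{equation}
\label{obs}
\dot Q=Q\omega_\times,\qquad \dot{\hat Q}_c=\eta_\times\hat Q_c,\qquad \hat R=\hat Q_c^\top Q,
\end{equation}
with $Q(0),\hat Q_c(0)\in SO(3)$, and differ in the correction $\eta$. Since $\omega_\times$ and $\eta_\times$ are skew-symmetric, $Q$, $\hat Q_c$ and $\hat R$ remain in $SO(3)$ and exist for all $t\ge0$.

Both $Q$ and $R$ solve the equation in \eqref{dotR}, so $Q=Q_cR$ for a constant $Q_c\in SO(3)$, and $Q\yB=Q_cg$. The error $S:=R\hat R^\top=Q_c^\top\hat Q_c$ therefore satisfies
\begin{equation}
\label{err}
\dot S=\sigma_\times S,\qquad \sigma:=Q_c^\top\eta,
\end{equation}
and $\|\hat R-R\|=\sqrt8\,|S|_I$. We say that $\|\hat R-R\|\to0$ \emph{almost globally} if, for any choice of the other initial data, this holds for all $\hat Q_c(0)$ outside a set of measure zero.

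The analysis rests on the following identities. They say that, up to a real multiple of $q$, a cross-product correction acts linearly on $q$.

\begin{lemma}
\label{lem}
Let the unit quaternion $q=q_0+x$ represent $S$. For $v\in\mathbb S^2$ and $w\in\rea^3$,
\begin{align}
\big((Sv)\times w\big)q&=-wqv-(w^\top Sv)\,q,\label{id1}\\
\big((Sv)\times v\big)q&=-2\Pi_vx+(1-v^\top Sv)\,q.\label{id2}
\end{align}
\end{lemma}

\begin{proof}
Multiply $(Sv)\times w=-w(Sv)-w^\top Sv$ on the right by $q$ and use $(Sv)q=qv$. This gives \eqref{id1}. For \eqref{id2} take $w=v$, and note that $qv=vq+2x\times v$ implies $-vqv=q-2v\times(x\times v)=q-2\Pi_vx$.
\end{proof}

\subsection{The Observer with an Integral Correction}

The first design uses gains $\gP,\gI>0$, a horizon $T>0$, and
\begin{equation}
\label{eta1}
\begin{aligned}
\eta&=\gP(\hat Q_cg)\times(Q\yB)+2\gI\vex\big(\skw(A\hat Q_c^\top)\big),\\
A(t)&=\int_0^{\min\{t,T\}}Q\yB g^\top ds .
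\end{aligned}
\end{equation}

\begin{proposition}[{\cite[Prop.~2]{YWM}, with region of attraction and rate}]
\label{prop:obs1}
Let $g$ be piecewise continuous, and let
\begin{equation}
\label{condg}
g(t_1)\times g(t_2)\ne0
\end{equation}
for some $t_1,t_2\in[0,T]$ at which the value of $g$ is a one-sided limit from within $[0,T]$.\footnote{This is automatic at points of continuity. The proof in \cite{YWM} uses the same convention when it integrates next to $t_1$ and $t_2$. It cannot be omitted, since changing $g$ at one instant has no effect on the observer.} Then
$$
\lambda:=\gI\,\lambda_{\min}\Big(\int_0^T\Pi_{g(s)}\,ds\Big)>0 .
$$
For the observer \eqref{obs}, \eqref{eta1}, let $\theta_0$ be the angle of the initial error $S(0)$. If $\theta_0<\pi$, then $|S|_I$ is nonincreasing and
\begin{equation}
\label{rate}
|S(t)|_I\le\tan(\theta_0/2)\,e^{-\lambda(t-T)},\qquad t\ge T.
\end{equation}
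If $\theta_0=\pi$, the error remains a half-turn. In particular, $\|\hat R-R\|\to0$ almost globally.
\end{proposition}

\begin{proof}
By \eqref{condg}, each $a\neq0$ has $a\times g\ne0$ at $t_1$ or at $t_2$, and hence on a subinterval of $[0,T]$. Thus $\int_0^T|a\times g|^2ds>0$, which proves $\lambda>0$.

Put $\tau:=\min\{t,T\}$. Since $2\vex(\skw(ba^\top))=a\times b$ and $Q\yB=Q_cg$, the correction in \eqref{err} is
$$
\sigma=\gP(Sg)\times g+\gI\int_0^\tau\big(S(t)g(s)\big)\times g(s)\,ds .
$$
Represent $S$ by $q=q_0+x$ with $\dot q=\frac12\sigma q$. By \eqref{id2},
$$
\dot q=\mu q-\Gamma x,\qquad \Gamma(t):=\gP\Pi_{g(t)}+\gI\int_0^\tau\Pi_{g(s)}\,ds,
$$
with a real coefficient $\mu(t)$. So the rescaled quaternion $p=p_0+z:=e^{-\int_0^t\mu}\,q$ obeys
\begin{equation}
\label{lin}
\dot p_0=0,\qquad \dot z=-\Gamma(t)z,
\end{equation}
while $|S|_I=|z|/\sqrt{p_0^2+|z|^2}$.

We have $\Gamma\ge0$ at all times and $\Gamma\ge\lambda I_3$ for $t\ge T$. Hence $|z|$ is nonincreasing, and $|z(t)|\le|z(0)|e^{-\lambda(t-T)}$ for $t\ge T$. If $\theta_0<\pi$, then $p_0\ne0$ and $|z(0)|/|p_0|=\tan(\theta_0/2)$, which gives the monotonicity and \eqref{rate}. If $\theta_0=\pi$, then $p_0=0$ and $|S|_I\equiv1$. The half-turns form a surface in $SO(3)$, so this case has measure zero.
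\end{proof}

\subsection{The Observer with a Virtual Vector}

The second design needs no horizon. With positive gains $\gamma,\gamma_z,\gamma_c,\gamma_v$, it uses the filter
\begin{equation}
\label{filter}
\begin{aligned}
\dot Z&=\gamma_zg(\yB^\top Q^\top-g^\top Z),\\
\dot\Omega&=-\gamma_zgg^\top\Omega,\qquad \Omega(0)=I_3,\\
\dot P&=\gamma(I_3-\Omega)^\top\big[Z-\Omega Z(0)-(I_3-\Omega)P\big]
\end{aligned}
\end{equation}
and the correction
\begin{equation}
\label{eta2}
\eta=\gamma_c(\hat Q_cg)\times(Q\yB)+\gamma_v(\hat Q_ch)\times(P^\top h).
\end{equation}
The virtual reference is $h:=Ug$, where $U:=\diag(\mathcal J,1)\diag(1,\mathcal J)$ and $\mathcal J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

In \cite[Prop.~3]{YWM}, almost global convergence is asserted whenever the signals are continuous and the values of $g$ span $\rea^3$. The proof uses $g\times Ug\ne0$. However, $U$ permutes the coordinate vectors cyclically, so it is the rotation by $2\pi/3$ about
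$$
u:=\tfrac1{\sqrt3}(1,1,1)^\top,
$$
and $u\times Uu=0$. The exact statement is as follows.

\begin{proposition}
\label{prop:obs2}
Let $g$ be continuous, with $g(t_1),g(t_2),g(t_3)$ linearly independent for some $t_1,t_2,t_3>0$. For the observer \eqref{obs}, \eqref{filter}, \eqref{eta2}, we have $\|\hat R-R\|\to0$ almost globally if
\begin{equation}
\label{extra}
\int_0^\infty|u\times g(t)|^2dt=\infty .
\end{equation}
If \eqref{extra} fails, then for any choice of the other initial data, convergence occurs only for $\hat Q_c(0)$ in a set of measure zero.
\end{proposition}

\begin{proof}
\emph{The filter.} This step follows \cite{YWM}, except that we prove the excitation bound quoted there. From \eqref{filter} we get $Z-Q_c^\top=\Omega(Z(0)-Q_c^\top)$. Hence $\tilde P:=P-Q_c^\top$ satisfies
$$
\dot{\tilde P}=-\gamma(I_3-\Omega)^\top(I_3-\Omega)\tilde P .
$$
For $a\in\rea^3$ we have $\frac{d}{dt}|\Omega a|^2=-2\gamma_z(g^\top\Omega a)^2$. Let $t_*:=\max_it_i$. If $|\Omega(t_*)a|=|a|$, then $g^\top\Omega a=0$ on $[0,t_*]$. So $\Omega a=a$ there, and $a$ is orthogonal to each $g(t_i)$, which forces $a=0$. Thus some $\rho<1$ satisfies $|\Omega(t)a|\le\rho|a|$ for all $a$ and all $t\ge t_*$. From $t_*$ on, $\|\tilde P\|$ therefore decays at the rate $\gamma(1-\rho)^2$ or faster.

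\emph{The linear equation.} Put $\varepsilon:=Q_c^\top\tilde P^\top h$. This signal is integrable and does not depend on $\hat Q_c(0)$. In \eqref{err},
$$
\sigma=\gamma_c(Sg)\times g+\gamma_v(Sh)\times(h+\varepsilon).
$$
By Lemma~\ref{lem} and the same rescaling as before, $|S|_I=|z|/|p|$, where $p=p_0+z$ solves the linear equation
\begin{equation}
\label{lin2}
\dot p=-\Gamma z-\tfrac{\gamma_v}2\,\varepsilon ph,\qquad \Gamma:=\gamma_c\Pi_g+\gamma_v\Pi_h,
\end{equation}
with $p(0)=q(0)$. Let $\kappa:=|u\times g|^2\in[0,1]$. Then $g^\top h=1-\frac32\kappa$, so $\lambda_{\min}(\Pi_g+\Pi_h)=1-|g^\top h|\ge\kappa/2$. Since also $|u\times h|=|u\times g|$,
\begin{equation}
\label{kappa}
\Gamma\ge\tfrac12\min\{\gamma_c,\gamma_v\}\kappa I_3,\qquad u^\top\Gamma u=(\gamma_c+\gamma_v)\kappa .
\end{equation}

\emph{Limits.} With $\delta:=\frac{\gamma_v}2|\varepsilon|$, equation \eqref{lin2} gives
$$
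\tfrac12\tfrac{d}{dt}|p|^2\le-z^\top\Gamma z+\delta|p|^2 .
$$
So any solution with $|p(s)|=1$ satisfies $|p|\le K:=\exp\int_0^\infty\delta$ on $[s,\infty)$, and
$$
\int_s^\infty z^\top\Gamma z\,dt\le K':=\tfrac12+K^2\int_0^\infty\delta\,dt .
$$
Let $m$ be a constant unit quaternion whose vector part $a$ satisfies $\int_0^\infty a^\top\Gamma a<\infty$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\rea^4$. By the Cauchy--Schwarz inequality,
$$
\int_s^\infty\Big|\tfrac{d}{dt}\langle m,p\rangle\Big|\le\Big(K'\int_s^\infty a^\top\Gamma a\Big)^{1/2}+K\int_s^\infty\delta .
$$
Hence $L_m(p(0)):=\lim_{t\to\infty}\langle m,p(t)\rangle$ exists and is linear in $p(0)$. For large $s$ the right-hand side is less than $1$, so the solution with $p(s)=m$ gives a nonzero limit. The kernel of $L_m$ is therefore a hyperplane, and the rotations represented in it have measure zero.

If \eqref{extra} holds, then $z\to0$. Indeed, $\dot z+\Gamma z$ is integrable, and by \eqref{kappa} the transition matrix of $-\Gamma$ from any fixed time has operator norm at most $1$ and tends to zero. Variation of constants and dominated convergence then apply. Taking $m=1$ gives $p_0\to L_1(q(0))$, so $|S|_I\to0$ whenever $L_1(q(0))\ne0$.

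If \eqref{extra} fails, then \eqref{kappa} allows $m=u$. Since $|S|_I\ge|u^\top z|/K$, convergence forces $L_u(q(0))=0$.
\end{proof}

\begin{remark}
Let $g$ move continuously through the three coordinate vectors at positive times and then rest at $u$. This reference meets the hypotheses of \cite[Prop.~3]{YWM} but violates \eqref{extra}, so it is a counterexample to that statement.
\end{remark}

\section{Discussions}
\label{sec5}

\begin{remark}[The distinguishability proof]
The proof in \cite{YWM} is elementary, and both proofs depend on the fact that two non-collinear vectors determine a rotation. The saving comes from comparing two trajectories directly. The two types of measurement then impose the same constraint $Sv=v$, and the three sums in \eqref{cond} list the pairs in one set $\mathcal V$. The fact about rotations, which \cite{YWM} takes from the theory of Wahba's problem, is proved within the argument.
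\end{remark}

\begin{remark}[The convergence proof]
Up to conjugation by $Q_c$, the matrix $\Gamma$ in \eqref{lin} is the one that appears in the Lyapunov derivative in \cite{YWM}. Lemma~\ref{lem} shows that it is the system matrix of the error, so no Lyapunov analysis on $SO(3)$ is needed. The trace function is also the tool in recent work on related filters \cite[Thm.~1]{MEL}.

The linear equation in \cite{BT} is the constant-coefficient form of the equation for $z/p_0$. It is reached there in three steps. A Lyapunov inequality first keeps the error away from the half-turns, where the Rodrigues vector is undefined. The correction is then expressed in Rodrigues coordinates, and the result is multiplied into the nonlinear Rodrigues kinematics. Here Lemma~\ref{lem} replaces all three steps, and the invariance of the half-turns is the equation $\dot p_0=0$.
\end{remark}

\begin{remark}[Several measurements]
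Each output in \eqref{out} supplies a known pair $(v,Q_cv)$, namely $(g_i,Qy_{{\tt B},i})$ or $(y_{{\tt I},j},Qb_j)$. If \eqref{eta1} is summed over these pairs in place of $(g,Q\yB)$, then \eqref{lin} holds with $\Pi_g$ replaced by $\sum_v\Pi_v$. Proposition~\ref{prop:obs1} therefore extends to mixed measurements with piecewise continuous references, provided that \eqref{cond} holds at times $t_1,t_2\in[0,T]$ satisfying the same convention on one-sided limits.
\end{remark}

\section{Concluding Remarks}
\label{sec6}

The two central results of \cite{YWM} have a common reason. A rotation that fixes two non-collinear directions is the identity, and a vector parallel to both of them is zero. The first form of this fact gives the distinguishability criterion. The second gives convergence of the observer with integral correction, once its error equation is seen to be linear. All statements here concern exact measurements and an unbiased gyroscope.

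\appendices

\section{Proof of Corollary \ref{cor1}}

The first and third sums in \eqref{cond} do not involve $R_0$, which proves the first claim. Suppose that both vanish identically. If $n_1n_2=0$, the second sum is empty and \eqref{cond} fails. Otherwise, taking $t_1=0$ shows that $g_i(t)=\pm g_1(0)$ and $\Phi(0,t)b_j(t)=\pm b_1(0)$ for all $i$, $j$ and $t$. The second sum then equals $n_1n_2|g_1(0)\times R_0b_1(0)|$. It vanishes exactly when $R_0b_1(0)=\pm g_1(0)$, that is, on two circles in $SO(3)$. \qed

\section{Proof of Corollary \ref{cor2}}

If some $R_0$ violates the condition, then $\mathcal V\subset\{a,-a\}$ for a unit vector $a$. The matrix $\sum_i\int_0^Tg_ig_i^\top ds$ is then a multiple of $aa^\top$, so its $\lambda_2$ is zero. Each $Rb_j$ takes at most two values, so its derivative $R(\omega_\times b_j+\dot b_j)$ is zero almost everywhere. Both terms in the hypothesis therefore vanish. \qed

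\end{document}
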